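# Controlling Moments without Dissipativity: Sharp Limits for Local Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) can characterize $q$-Wasserstein convergence exactly when the target is dissipative. We determine how much of this guarantee survives without dissipativity, optimizing over all Stein operators and kernels that inspect the unnormalized density only near the sample points. Over the targets on $\mathbb R^d$ with a Lipschitz score and a spectral gap, such a KSD can control $q$-Wasserstein convergence and detect $q'$-Wasserstein convergence if and only if $q'>q+d/2$. In particular, none is exact. Over the bounded smooth perturbations of Student's $t$-distribution with $\nu$ degrees of freedom, a score-based KSD that vanishes along exact samples can control $q$-Wasserstein convergence if and only if $\nu>q+\max(d,3)/2$. It can do so with finite variance if and only if $\nu>2q+d+2$.

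## 1 Introduction

Suppose that a distribution $P$ on $\mathbb R^d$ is known through an unnormalized density $e^{-V}$, and that a sampler returns approximations $Q_1,Q_2,\dots$. A kernel Stein discrepancy assigns each $Q_n$ a number that can be computed without integrating under $P$ (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). A useful discrepancy should *control* convergence, vanishing only when $Q_n$ approaches $P$. It should also *detect* convergence, vanishing whenever $Q_n$ does so.

Gorham and Mackey (2017) obtained control of weak convergence with inverse multiquadric kernels, and Huggins and Mackey (2018) with tilted kernels. Barp et al. (2024) found KSDs that both control and detect weak convergence. Kanagawa et al. (2022) then constructed, for each $q>0$, a KSD that vanishes exactly when $Q_n$ converges weakly and in $q$th moment. These theorems all assume a form of dissipativity, under which the score, or a drift built from it, points inward at every distant point. Because this condition must be checked analytically, Kanagawa et al. (2022, Section 5) ask for a discrepancy that adapts to the target instead.

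The known negative results do not limit such a discrepancy. They concern kernels with prescribed decay or growth (Gorham and Mackey, 2017, Theorems 6 and 10; Barp et al., 2024; Kanagawa et al., 2022, Proposition 3.1), and they leave open that a better kernel or operator removes the problem.

This article proves lower bounds that no local choice of kernel or operator can avoid, and gives constructions that attain them. We make three contributions. First, we show that weakening dissipativity to a Poincaré inequality opens a gap of exactly $d/2$ moments between control and detection. The equivalence of Kanagawa et al. therefore cannot be extended to this class by any local KSD, even one that uses density values and derivatives of every order. Second, we show that their heavy-tailed theory is unstable under arbitrarily small smooth perturbations of the target. In high dimensions, no score-based KSD controls even weak convergence for all such perturbations. Third, we find the exact tail index at which control becomes possible. The threshold changes form at $d=3$, and we attain it with a kernel built on a branched transport network.

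Section 2 defines the discrepancies under study, and Section 3 states the results. Section 4 discusses their scope. Complete proofs are in the appendices.

### Notation and definitions

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $w_a(x)=(1+|x|^2)^{a/2}$. The space $C_b^\infty$ consists of the bounded smooth functions with bounded derivatives of every order. Positive constants $c,C$ may change between lines.

A *potential* is a function $V\in C^2(\mathbb R^d)$ with $e^{-V}$ integrable. Its target is $P_V\propto e^{-V}$, its score is $-\nabla V$, and its Langevin Stein operator is
$$\mathcal T_Vv=\nabla\cdot v-\langle\nabla V,v\rangle=e^V\,\nabla\cdot(e^{-V}v).$$
Let $q\ge0$ and $\int w_q\,dP<\infty$. Then *$q$-Wasserstein convergence* of $Q_n$ to $P$ means weak convergence together with
$$\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|x|>R}w_q\,dQ_n=0 \tag{1}$$
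(Villani, 2003, Theorem 7.12). The case $q=0$ is weak convergence.

## 2 Local kernel Stein discrepancies

To compare all possible constructions, we retain only their Hilbert space structure and the Stein identity.

**Definition 1 (KSD scheme).** A *scheme* on a class $\mathcal V$ of potentials consists of a real Hilbert space $\mathcal H$ and continuous feature maps $\xi_V:\mathbb R^d\to\mathcal H$, for $V\in\mathcal V$, such that
$$\int\|\xi_V\|\,dP_V<\infty,\qquad \int\xi_V\,dP_V=0. \tag{2}$$
Its Stein kernel is $k_V(x,y)=\langle\xi_V(x),\xi_V(y)\rangle$. Its discrepancy $\mathrm{KSD}_V(Q)$ is the supremum of $|\int\langle h,\xi_V\rangle\,dQ|$ over those $\|h\|\le1$ for which the integrand has a $Q$-integrable negative part.

When $\|\xi_V\|$ is $Q$-integrable, $\mathrm{KSD}_V(Q)=\|\int\xi_V\,dQ\|$. By the strong law of large numbers and its converse (Ledoux and Talagrand, 1991, Corollary 7.10), condition (2) says precisely that the KSD of an i.i.d. sample from $P_V$ tends to zero almost surely. A scheme has *finite variance* if $\int k_V(x,x)\,dP_V<\infty$ for every $V$. This is the condition for the expected squared KSD of such a sample to be $O(1/n)$.

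**Definition 2 (Local and score-based schemes).** A scheme is *local* if, for some $\rho\in(0,\infty)$, we have $\xi_V(x)=\xi_{V'}(x)$ whenever $V=V'$ on $B(x,\rho)$. It is *score-based* if this holds whenever $\nabla V=\nabla V'$ on $B(x,\rho)$.

Every score-based scheme is local. The Langevin KSD is score-based, as are diffusion KSDs with a fixed diffusion matrix (Barp et al., 2019) and KSDs whose base kernel takes the score as input (Chen et al., 2018). Local schemes also allow kernels and diffusion matrices that depend on the value of $V$, as in the gradient-free KSD with a fixed reference density (Fisher and Oates, 2022). We assume no linearity, continuity or uniformity in $V$.

**Remark 1.** Locality can be checked on the kernel. On the two classes studied below, suppose that a continuous positive semidefinite $k_V(x,y)$ depends only on the germs of $V$ (respectively $\nabla V$) at $x$ and $y$. Then it has a local (respectively score-based) feature map. See Appendix A.3.

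**Definition 3 (Control and detection).** A scheme *controls* $q$-Wasserstein convergence if, for every $V\in\mathcal V$, $\mathrm{KSD}_V(Q_n)\to0$ implies $q$-Wasserstein convergence to $P_V$. It *detects* $q$-Wasserstein convergence if the reverse implication holds for every $V\in\mathcal V$.

Detection amounts to a growth bound. The sufficiency in the next lemma is Proposition 3.2 of Kanagawa et al. (2022).

**Lemma 2.1 (Detection is a growth condition).** *Suppose that every target has a finite $q'$th moment. A scheme detects $q'$-Wasserstein convergence if and only if $\sup_x\|\xi_V(x)\|/w_{q'}(x)<\infty$ for every $V$.*

All our constructions use tilted Matérn kernels. Fix an integer $\ell>d/2+1$, and let $\Phi$ be the Matérn kernel of the Sobolev space $H^\ell$. For a positive $a\in C^1$, the Langevin KSD with base kernel $a(x)\Phi(x-y)a(y)\,\mathrm{Id}$ has
$$\mathcal H=H^\ell(\mathbb R^d;\mathbb R^d),\qquad\langle h,\xi_V(x)\rangle=\mathcal T_V(ah)(x). \tag{3}$$
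By Sobolev embedding, $\xi_V$ is continuous and
$$\|\xi_V\|\le C\,(a+a|\nabla V|+|\nabla a|). \tag{4}$$
Control follows from the coercive function argument of Gorham and Mackey (2017), which Kanagawa et al. (2022) extended to moments.

**Lemma 2.2 (Control from a coercive function).** *If the right side of (4) is $P_V$-integrable, then (2) holds. Suppose also that $\mathcal T_V(ah)\ge c\,w_{q+\theta}$ outside a ball, for some $h\in\mathcal H$ and $\theta>0$. Then $\mathrm{KSD}_V(Q_n)\to0$ implies $q$-Wasserstein convergence to $P_V$.*

Both lemmas are proved in Appendix A.

## 3 Sharp thresholds for moment control

### High-level overview of the results

Adding mass $R^{-q}$ at distance $R$ from the origin changes the $q$th moment by a constant. This mass can be spread over about $R^d$ unit cells. If the features in these cells were independent, centered and of norm $R^{q'}$, the added mass would contribute only $R^{q'-q-d/2}$ to the KSD.

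For dissipative targets, a good kernel prevents this cancellation by giving all distant features a common direction. This is the role of the linear term in the kernel of Kanagawa et al. (2022). We show that, on a randomly perturbed target, no local scheme can prevent it. Section 3.1 treats light tails and Section 3.2 treats heavy tails.

### 3.1 Targets with a spectral gap

Let $\mathcal V_{\mathrm{PI}}$ be the class of potentials with bounded Hessian whose targets satisfy a Poincaré inequality,
$$\mathrm{Var}_{P_V}(f)\le C_V\int|\nabla f|^2\,dP_V\qquad(f\in C_c^1).$$
These targets have moments of all orders. Among potentials with bounded Hessian, the class contains all convex ones and all those with a dissipative score (Bakry et al., 2008).

**Theorem 3.1 (Dropping dissipativity costs $d/2$ moments).** *Let $d\ge1$ and $q,q'\ge0$.*

*(a) If $q'\le q+d/2$, no local scheme on $\mathcal V_{\mathrm{PI}}$ both controls $q$-Wasserstein convergence and detects $q'$-Wasserstein convergence. This remains true on the subclass with $\nabla V\in C_b^\infty$.*

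*(b) If $q'>q+d/2$, both properties hold for the score-based scheme (3) with*
$$a=\frac{w_{q'}}{\sqrt{w_{2\theta}+|\nabla V|^2}},\qquad 0<\theta\le1,\quad 2\theta<q'-q-d/2.$$

*Proof sketch.* For (a), we add to a fixed potential a field of independent bumps and a slowly varying random level. The level ensures that the value of $V$ at a point is of no help to the scheme. Expanding the Stein identity in the bump variables then yields explicit positive weights under which the features are nearly centered. These weights do not depend on the scheme, apart from its range $\rho$. For (b), the spectral gap supplies a coercive function, and $d/2$ extra powers of growth place it in the Stein RKHS. The full proof is in Appendix C. ∎

Taking $q'=q$ shows that the exact characterizations of Barp et al. (2024) and Kanagawa et al. (2022) do not extend to this class.

**Corollary 3.1 (No local KSD is exact).** *For every $d\ge1$ and $q\ge0$, and every local scheme on $\mathcal V_{\mathrm{PI}}$, there is a target for which KSD convergence and $q$-Wasserstein convergence differ.*

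### 3.2 Heavy-tailed targets

Let $V_\nu(x)=\frac{\nu+d}{2}\log(1+|x|^2/\nu)$ be the potential of Student's $t$-distribution, and set
$$\mathcal V_\nu=\{V_\nu+U:\ U\in C_b^\infty\}.$$
Its targets are the posteriors obtained from a Student prior and a log-likelihood in $C_b^\infty$. Their moments are finite exactly below order $\nu$. For $V_\nu$ itself, the diffusion KSD of Kanagawa et al. (2022, Corollary 3.4) is exact for $0<q<\nu-4$ in every dimension. The perturbed class behaves very differently.

**Theorem 3.2 (Tail index thresholds).** *Let $d\ge1$ and $0\le q<\nu$. Consider score-based schemes on $\mathcal V_\nu$ that control $q$-Wasserstein convergence.*

*(a) One exists if and only if $\nu>q+\max(d,3)/2$.*

*(b) One with finite variance exists if and only if $\nu>2q+d+2$.*

*(c) For $0\le q'<\nu$, one that also detects $q'$-Wasserstein convergence exists if and only if $q'>q+1+d/2$.*

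*In each positive case, a Langevin KSD with a single tilted Matérn kernel works for the whole class. The negative statements persist if $U$ is restricted to an arbitrarily small $C^k$ ball about zero, for any fixed $k$.*

*Proof sketch.* For a score-based scheme, the reweighting centers the features exactly. The variance of their integral is then bounded by a weighted Dirichlet energy of the weight function (Proposition D.1). Each lower bound follows by choosing a weight with finite energy and infinite $q$th moment.

Conversely, a coercive function corresponds to a flow that carries mass from the origin to the tails. A flow with edge loads $f_e$ gives a scheme satisfying (2) whenever $\sum_ef_e^{2/3}<\infty$. This is a branched transport cost, and $2/3$ equals the critical exponent $1-1/d$ of Xia (2003) precisely when $d=3$. The full proof is in Appendix D. ∎

To illustrate, Kanagawa et al. (2022, Section 4.2) take $d=5$, $\nu=6$ and $q=1$. For that target their KSD is exact and has finite variance. After arbitrarily small perturbations, no score-based scheme with finite variance controls even weak convergence. Control of the mean remains possible, but detection then requires convergence of moments of order greater than $4.5$. If the dimension is raised to $10$, no score-based scheme controls $1$-Wasserstein convergence at all.

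**Remark 2.** The restriction to score-based schemes in Theorem 3.2 is necessary. The gradient-free features $e^{V-V_\nu}\xi_{V_\nu}$ (Fisher and Oates, 2022) are local, and they transfer control and detection from $V_\nu$ to all of $\mathcal V_\nu$. This device needs a known reference within a constant factor of the target. Theorem 3.1 shows that density values cannot restore exactness in general.

We end with two comparisons. Gorham and Mackey (2017, Theorem 6) also obtain cancellation by spreading mass over many distant points, but their argument uses the decay of a given kernel. Here the kernel is arbitrary, and cancellation comes from the randomness of the target. Wenliang and Kanagawa (2020) show that score-based methods are insensitive to isolated mixture components. Our targets have no deep valleys: those in Theorem 3.1 have a spectral gap, and those in Theorem 3.2 can be taken within a factor $1+\varepsilon$ of a Student density.

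## 4 Discussion and conclusion

We have determined the best moment guarantees that local KSDs can offer on two natural classes of non-dissipative targets. For light tails, faster kernel growth replaces dissipativity at a cost of $d/2$ moments. For heavy tails, the target may lack the moments to pay a comparable cost, and score-based control then becomes impossible.

The lower bounds are statements about classes. They do not preclude tuning a kernel to one target using global knowledge, nor do they address narrower classes such as log-concave targets. They use only locality, the Stein identity and the Hilbert norm. An exact adaptive discrepancy on $\mathcal V_{\mathrm{PI}}$ must therefore give up at least one of the three.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1: Detection is a growth condition

Under $q'$-Wasserstein convergence, the measures $w_{q'}Q_n$ are eventually finite and converge weakly to $w_{q'}P_V$. Their tensor squares converge as well. If the growth bound holds, then $k_V(x,y)/\{w_{q'}(x)w_{q'}(y)\}$ is bounded and continuous. Hence $\mathrm{KSD}_V(Q_n)^2\to\iint k_V\,dP_V\,dP_V=0$.

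Conversely, suppose that $\|\xi_V(x_n)\|/w_{q'}(x_n)\to\infty$, and put $\varepsilon_n=1/\|\xi_V(x_n)\|$. The measures $(1-\varepsilon_n)P_V+\varepsilon_n\delta_{x_n}$ converge to $P_V$ in the $q'$-Wasserstein sense, yet each has KSD equal to one. ∎

### A.2 Proof of Lemma 2.2: Control from a coercive function

For every $h'\in\mathcal H$, the $C^1$ field $e^{-V}ah'$ and its divergence are integrable. The divergence therefore integrates to zero, which gives (2).

Suppose that $\mathrm{KSD}_V(Q_n)\to0$. Testing against $h$ gives $\limsup_n\int w_{q+\theta}\,dQ_n<\infty$, so the sequence is tight and satisfies (1). Any weak limit point $Q$ satisfies $\int\mathcal T_V(ah')\,dQ=0$ for $h'\in C_c^\infty$, and by approximation for $h'\in C_c^1$. Taking $h'=e^Vu/a$ gives $\int(\nabla\cdot u)e^V\,dQ=0$ for all $u\in C_c^\infty$. Thus $e^VQ$ has zero distributional gradient, and $Q=P_V$. ∎

### A.3 Proof of Remark 1

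We seek a positive semidefinite kernel $\kappa$ on the set of germs such that $\kappa([V]_x,[V]_y)=k_V(x,y)$ for all $V,x,y$. Here $[V]_x$ is the germ at $x$ of $V$ or of $\nabla V$, as appropriate. Then $\xi_V(x)=\kappa(\cdot,[V]_x)$ is the required feature map.

Take finitely many germs $[V_i]_{x_i}$, and choose distinct points $x_i^\varepsilon\to x_i$. Both classes are closed under gluing with compactly supported smooth cutoffs. Hence some potential $V^\varepsilon$ in the class agrees with $V_i$ near $x_i^\varepsilon$ for each $i$, and the matrix $k_{V^\varepsilon}(x_i^\varepsilon,x_j^\varepsilon)$ is positive semidefinite.

If germs $i$ and $j$ belong to a common $V$, the $(i,j)$ entry eventually equals $k_V(x_i^\varepsilon,x_j^\varepsilon)$ and tends to $k_V(x_i,x_j)$. This applies to the diagonal, so the matrices are bounded. A subsequential limit defines $\kappa$ on the finite set. The prescribed diagonal bounds all entries, so Tychonoff's theorem gives $\kappa$ on all germs. ∎

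## Appendix B. Reweighting randomly perturbed targets

Fix a smooth $\phi\ge0$ supported in $B(0,\sqrt d)$ whose translates $\phi_z=\phi(\cdot-z)$, $z\in\mathbb Z^d$, sum to one. For a scheme of range $\rho$, put
$$r=\rho+\sqrt d,\qquad N(x)=\mathbb Z^d\cap B(x,r),\qquad n_0=\max_x|N(x)|.$$
Let $\omega=(\omega_z)_{z\in\mathbb Z^d}$ be independent uniform signs. For finite $S\subset\mathbb Z^d$, write $\omega_S=\prod_{z\in S}\omega_z$, and define
$$U_\omega=\sum_z\tfrac12(1+\omega_z)\phi_z\in[0,1].$$
On $B(x,\rho)$, this function depends only on $\omega|_{N(x)}$. The constant configurations $+$ and $-$ give $U_+=1$ and $U_-=0$.

Let $\Omega_0$ be the finite set of configurations with period $\lceil2r\rceil+1$ in each coordinate. Every sign pattern on every $N(x)$ is the restriction of an element of $\Omega_0$.

Given a positive function $g$ and numbers $\alpha>\beta\ge0$, set $\lambda_S=\alpha-(-1)^{|S|}\beta$. Put $g_\emptyset=0$, and for $S\ne\emptyset$ put $g_S=g(z_S)$ with a fixed $z_S\in S$. Define the weight
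$$W(x,\omega)=\sum_{S\subset N(x)}\lambda_S\,\{g(x)-g_S\}\,\omega_S. \tag{5}$$
Separating the term $S=\emptyset$ gives
$$|W(x,\omega)-(\alpha-\beta)g(x)|\le2^{n_0}(\alpha+\beta)\max_{z\in N(x)}|g(x)-g(z)|. \tag{6}$$
Hence there is $\delta>0$, depending only on $d$, $r$ and $\beta/\alpha$, such that
$$\log g\ \text{is $\delta$-Lipschitz}\quad\Longrightarrow\quad\tfrac12\le\frac{W}{(\alpha-\beta)g}\le\tfrac32. \tag{7}$$

**Lemma B.1 (Centering identity).** *Let $F(x,\omega)\in\mathcal H$ depend on $\omega$ only through $\omega|_{N(x)}$. Suppose that $F(\cdot,\omega)$ is integrable with integral zero for every $\omega$. Then $F^*=\max_\omega\|F(\cdot,\omega)\|$ is integrable. Each coefficient $\hat F_S(x)=\mathbb E[\omega_SF(x,\omega)]$ vanishes unless $S\subset N(x)$ and has integral zero. Moreover,*
$$\mathbb E[W(x,\omega)F(x,\omega)]=g(x)\{\alpha F(x,+)-\beta F(x,-)\}-\sum_{S\ne\emptyset}\lambda_Sg_S\hat F_S(x). \tag{8}$$

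*Proof.* The maximum defining $F^*$ may be taken over $\Omega_0$, so $F^*$ is integrable. Fubini's theorem gives $\int\hat F_S=0$, and independence of the signs gives the support property. The Walsh expansion $F=\sum_S\hat F_S\,\omega_S$ yields
$$F(x,+)=\sum_S\hat F_S(x),\qquad F(x,-)=\sum_S(-1)^{|S|}\hat F_S(x).$$
Substitute these into $\mathbb E[WF]=\sum_S\lambda_S(g-g_S)\hat F_S$. ∎

**Lemma B.2 (Escaping mass defeats control).** *Let $P_V$ have a finite $q$th moment. Suppose that functions $\varrho_n\ge0$ tend to zero locally uniformly, that $\|\xi_V\|\varrho_n$ is integrable, and that*
$$c\le\int w_q\varrho_n\,dx\le C,\qquad\int\xi_V\varrho_n\,dx\to0.$$
*Then the scheme does not control $q$-Wasserstein convergence.*

*Proof.* Let $Q_n=(P_V+\varrho_n\,dx)/(1+\int\varrho_n\,dx)$. By (2), its KSD tends to zero. For every $R$, however, $\liminf_n\int_{|x|>R}w_q\,dQ_n\ge c/(1+C)$, so (1) fails. ∎

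Below, $R(x)=R_0+|x|$, where the constant $R_0\ge e$ is chosen large enough for the stated Lipschitz bounds.

## Appendix C. Proof of Theorem 3.1: Dropping dissipativity costs $d/2$ moments

We use three known facts.

- **(F1)** If $\langle\nabla V(x),x\rangle\ge c|x|$ outside a ball, then $P_V$ satisfies a Poincaré inequality (Bakry et al., 2008).
- **(F2)** Adding a bounded function to $V$ preserves the Poincaré inequality, with a different constant (the perturbation argument of Holley and Stroock, 1987).
- **(F3)** If $\nabla^2V$ is bounded below and $P_V$ satisfies a Poincaré inequality, then $\int|\varphi-\int\varphi\,dP_V|\,dP_V\le C\int|\nabla\varphi|\,dP_V$ for $\varphi\in C_c^1$. This is Buser's inequality (Ledoux, 2004; De Ponti and Mondino, 2021).

### C.1 The lower bound

Suppose that a local scheme detects $q'$-Wasserstein convergence, where $q'\le q+d/2$. We find a target on which it fails to control $q$-Wasserstein convergence.

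Choose $\delta$ so that (7) holds for $\beta/\alpha\in\{0,1/2\}$. Fix $\eta>0$ with $\eta\le\delta/4$ and $2\eta r<1$, and let $V_0=2\eta w_1$.

**Step 1: A family of targets.** Call $J:\mathbb Z^d\to\{0,1,2,\dots\}$ *admissible* if $|J_z-J_{z'}|\le\eta|z-z'|+1$ for all $z,z'$. This inequality holds for the cones $z\mapsto j-\lfloor\eta|z-y|\rfloor$ and is preserved by finite-valued suprema. For admissible $J$, define
$$V_{J,\omega}=V_0+\sum_zJ_z\phi_z+U_\omega.$$
Since $\sum_z\phi_z=1$ and nearby values of $J$ have bounded differences, $\nabla V_{J,\omega}\in C_b^\infty$.

The function $M(x)=\sup_z(J_z-\eta|x-z|)$ is $\eta$-Lipschitz and satisfies $J_z\le M(z)\le J_z+1$. Let $\tilde M$ be a mollification of $M$. Then $V_0+\tilde M$ satisfies (F1) and differs from $V_{J,\omega}$ by a bounded function. By (F2), $V_{J,\omega}\in\mathcal V_{\mathrm{PI}}$.

**Step 2: A uniform growth bound.** We claim that
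$$\|\xi_{V_0+j+U_\omega}(x)\|\le Cw_{q'}(x)\quad\text{for all }\omega,\ x\text{ and integers }0\le j\le\sqrt{|x|}. \tag{9}$$
Otherwise the ratio diverges along some $(x_n,j_n,\omega^n)$. On a bounded set of $x$, only finitely many pairs $(j,\omega)$ with $\omega\in\Omega_0$ are relevant. By continuity, therefore, $|x_n|\to\infty$.

Since $j_n\le\sqrt{|x_n|}$, we may pass to a subsequence for which the balls $B(x_n,r+j_n/\eta)$ are disjoint. Set
$$J_z=\sup_n\,(j_n-\lfloor\eta|z-x_n|\rfloor)_+,$$
and choose $\omega$ equal to $\omega^n$ on each $N(x_n)$. Then $V_{J,\omega}=V_0+j_n+U_{\omega^n}$ on $B(x_n,\rho)$. By locality, the single potential $V_{J,\omega}$ violates Lemma 2.1. This proves (9).

Let $F_j(x,\omega)=\xi_V(x)e^{-V(x)}$ with $V=V_0+j+U_\omega$. Each $F_j$ satisfies the hypotheses of Lemma B.1, and
$$F_j(x,+)=F_{j+1}(x,-). \tag{10}$$

**Step 3: Random levels.** Let $(G_y)_{y\in\mathbb Z^d}$ be i.i.d. nonnegative integers with $\Pr(G_y\ge j)=0.9^j$, independent of $\omega$. Define
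$$J_z=\sup_y\,(G_y-\lfloor\eta|z-y|\rfloor).$$
By the Borel–Cantelli lemma, $J$ is almost surely finite and hence admissible. Let $E_j(x)$ be the event that $J\equiv j$ on $N(x)$. We claim that
$$\pi_j(x):=\Pr\{E_j(x)\}\ge c\,0.9^j. \tag{11}$$
To see this, fix $y_0\in N(x)$. Since $2\eta r<1$, the event $E_j(x)$ occurs if $G_{y_0}=j$ and $G_y\le\lfloor\eta(|y-y_0|-2r)_+\rfloor$ for all $y\ne y_0$. The probability of the second condition is a positive infinite product that does not depend on $x$ or $j$.

**Step 4: The added mass.** Let
$$\psi=\frac{R^{-q-d}}{\log R},\qquad\Psi=w_{q'}\psi.$$
Then $\int w_q\psi=\infty$. Because $q'\le q+d/2$, the function $\Psi$ is bounded and $\int\Psi^2<\infty$.

For integers $t\ge1$, put $g_t=\min(\psi e^{V_0},t)$. For large $R_0$, $\log g_t$ is $\delta$-Lipschitz. Let $W_{j,t}$ be the weight (5) built from $g_t$ with
$$\alpha_j=2^j,\qquad\beta_0=0,\qquad\beta_j=\alpha_{j-1}\quad(j\ge1).$$
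For the random potential $V=V_{J,\omega}$, define
$$\varrho_t(x)=\sum_{j^2\le|x|}\frac{1_{E_j(x)}}{\pi_j(x)}\,W_{j,t}(x,\omega)\,e^{-V(x)}.$$
On $E_j(x)$, we have $V=V_0+j+U_\omega$ throughout $B(x,\rho)$. Locality then gives
$$Y_t(x):=\xi_V(x)\varrho_t(x)=\sum_{j^2\le|x|}\frac{1_{E_j(x)}}{\pi_j(x)}\,W_{j,t}(x,\omega)F_j(x,\omega). \tag{12}$$
Since $2<0.9e$, the bounds (7), (9) and (11) imply
$$0\le\varrho_t\le Cg_te^{-V_0},\qquad\mathbb E\varrho_t\ge c\,g_te^{-V_0},\qquad\|Y_t\|\le Cw_{q'}g_te^{-V_0}\le C\Psi. \tag{13}$$
The lower bound comes from the term $j=0$, and the constants do not depend on $t$. As $g_t\le t$, the integral $Z_t=\int Y_t\,dx$ exists.

**Step 5: The mean of $Z_t$ is bounded.** Put $n(x)=\lfloor\sqrt{|x|}\rfloor$. Take expectations in (12), using the independence of $J$ and $\omega$, and apply (8). The first terms telescope by (10), leaving
$$\mathbb EY_t(x)=2^{n(x)}g_t(x)F_{n(x)}(x,+)-\sum_{j^2\le|x|}\ \sum_{S\ne\emptyset}\lambda_{j,S}\,g_t(z_S)\hat F_{j,S}(x).$$
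By (9), the first term has norm at most $C(2/e)^{n(x)}\Psi(x)$, which is integrable.

The $j$th summand of the second term is bounded by $C(2/e)^jw_{q'}g_te^{-V_0}$, so we may integrate term by term over $\{|x|\ge j^2\}$. Each $\hat F_{j,S}$ is supported in $B(z_S,r)$ and has integral zero. It therefore contributes nothing unless this ball meets $\{|x|<j^2\}$. Consequently,
$$\|\mathbb EZ_t\|\le C+C\sum_{j\ge0}(2/e)^j\int_{j^2\le|x|\le j^2+2r}\Psi\,dx\le C.$$

**Step 6: The variance of $Z_t$ is bounded.** For $D\ge r$, define $Y_t^D(x)$ by the sum in (12), with the same $\pi_j(x)$, but restrict the supremum defining $J$ to $y\in B(x,D)$. This vector obeys the bound $C\Psi(x)$ and depends only on variables indexed in $B(x,D)$. The restricted supremum is nonnegative on $N(x)$, so
$$\Pr\{Y_t^D(x)\ne Y_t(x)\}\le\sum_{|y-x|>D}\Pr\{G_y\ge\eta(|y-x|-r)\}\le Ce^{-cD}.$$
If $|x-x'|\ge3r$ and $D=|x-x'|/3$, then $Y_t^D(x)$ and $Y_t^D(x')$ are independent. For closer pairs we use (13). In both cases,
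$$\big|\mathbb E\langle Y_t(x)-\mathbb EY_t(x),\,Y_t(x')-\mathbb EY_t(x')\rangle\big|\le C\,\Psi(x)\Psi(x')\,e^{-c|x-x'|}.$$
Young's inequality gives $\mathbb E\|Z_t-\mathbb EZ_t\|^2\le C\int\Psi^2$. With Step 5, we obtain $\sup_t\mathbb E\|Z_t\|^2<\infty$.

**Step 7: Conclusion.** Let $M_t=\int w_qg_te^{-V_0}\,dx$, which increases to $\int w_q\psi=\infty$. By (13), the variables $X_t=M_t^{-1}\int w_q\varrho_t\,dx$ satisfy $0\le X_t\le C$ and $\mathbb EX_t\ge c$. Thus $\Pr(X_t\ge c/2)$ is bounded below.

By Chebyshev's inequality, for a large constant $A$ the events $\{X_t\ge c/2,\ \|Z_t\|\le A\}$ also have probability bounded below. With positive probability, infinitely many of them occur. Fix such a realization of $(J,\omega)$. Along the corresponding values of $t$, Lemma B.2 applies to $\varrho_t/M_t$. ∎

### C.2 The construction

Let $V\in\mathcal V_{\mathrm{PI}}$, and let $L$ be a Lipschitz constant of $s=-\nabla V$. Write $a=w_{q'}\sigma$ with $\sigma=(w_{2\theta}+|s|^2)^{-1/2}$. The function $1/\sigma$ is the norm of the Lipschitz vector $(w_\theta,s)$, so $|\nabla\log\sigma|\le C\sigma\le Cw_{-\theta}$.

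By (4), $\|\xi_V\|\le Cw_{q'}$. Lemmas 2.1 and 2.2 then give (2) and detection. It remains to find a coercive function.

**Step 1: A bounded field.** Choose a bounded $f$ with $\int f\,dP_V=0$ and $f=1$ outside $B(0,1)$. By (F3),
$$\Big|\int f\varphi\,dP_V\Big|\le C\int|\nabla\varphi|\,dP_V\qquad(\varphi\in C_c^1).$$
The Hahn–Banach theorem gives a bounded field $u_0$ with $\int f\varphi\,dP_V=-\int\langle u_0,\nabla\varphi\rangle\,dP_V$. That is, $\nabla\cdot u_0+\langle s,u_0\rangle=f$ in distributions.

Mollifying $u_0$ at radius $\varepsilon$ produces $u\in C_b^\infty$ such that $\mathcal T_Vu$ differs from the mollification of $f$ by at most $L\varepsilon\|u_0\|_\infty$. For small $\varepsilon$, we have $\mathcal T_Vu\ge1/2$ outside $B(0,2)$.

**Step 2: Damping where the score is large.** Let $\tilde s$ be the mollification of $s$ at radius one. It is $L$-Lipschitz, has bounded derivatives of every positive order, and satisfies $|\tilde s-s|\le L$. For constants $A,b>0$, put
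$$\gamma=(1+|\tilde s|^2/A^2)^{-1},\qquad v=\gamma\,(u+b\tilde s).$$
We have $|\nabla\log\gamma|\le\min(L/A,\,2L/|\tilde s|)$ and $\langle s,\tilde s\rangle\ge(|\tilde s|^2-L^2)/2$. Hence, outside $B(0,2)$,
$$\frac{\mathcal T_Vv}{\gamma}\ge\frac12+\frac b2|\tilde s|^2-b\Big(dL+\frac{L^2}2+2L\Big)-\frac{L\|u\|_\infty}{A}.$$
Taking $b$ small and $A$ large gives $\mathcal T_Vv\ge c>0$ there. Moreover, $v$ and all its derivatives are $O(1/(1+|\tilde s|))$.

**Step 3: Membership in the RKHS.** Let $\tilde\sigma=(w_{2\theta}+|\tilde s|^2)^{-1/2}$ and $h=w_{q+\theta-q'}\,v/\tilde\sigma$. The derivatives of $1/\tilde\sigma$ of positive order are bounded. Thus $h$ and all its derivatives are $O(w_{q+2\theta-q'})$. This bound is square integrable by the choice of $\theta$, so $h\in\mathcal H$.

Now $ah=\chi v$, where $\chi=w_{q+\theta}\,\sigma/\tilde\sigma$ is comparable to $w_{q+\theta}$ and $\nabla\log\chi\to0$ at infinity. Therefore
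$$\mathcal T_V(ah)=\chi\,\{\mathcal T_Vv+\langle\nabla\log\chi,v\rangle\}\ge c\,w_{q+\theta}$$
outside a ball. Lemma 2.2 completes the proof. ∎

## Appendix D. Proof of Theorem 3.2: Tail index thresholds

### D.1 An energy criterion for failure

Fix a score-based scheme and any $\tau>0$. The lower bounds use only the potentials $V_\omega=V_\nu+\tau U_\omega$. Taking $\tau$ small therefore gives the claim about small $C^k$ balls.

Let $F(x,\omega)=\xi_{V_\omega}(x)e^{-V_\omega(x)}$, which satisfies the hypotheses of Lemma B.1. Set
$$m_z=\int_{B(z,r)}F^*\,dx,\qquad\mathrm{osc}_z(g)=\sup_{x,y\in B(z,2r)}|g(x)-g(y)|.$$
Since $F^*$ is integrable, $\sum_zm_z<\infty$. Let $\delta$ be the constant in (7) for $\alpha=1$ and $\beta=e^{-\tau}$.

**Proposition D.1 (Finite energy implies failure).** *Suppose that $g>0$, that $\log g$ is $\delta$-Lipschitz, and that*
$$\sum_zm_z^2\,\mathrm{osc}_z(g)^2<\infty,\qquad\int w_q\,g\,e^{-V_\nu}\,dx=\infty. \tag{14}$$
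*Then, for almost every $\omega$, the scheme fails to control $q$-Wasserstein convergence to $P_{V_\omega}$.*

*Proof.* Let $W_t$ be the weight (5) built from $g_t=\min(g,t)$, and put $Z_t(\omega)=\int W_tF\,dx$. The potentials $V_+$ and $V_-$ have the same score, so $F(x,+)=e^{-\tau}F(x,-)$. The braces in (8) thus vanish. Integrating (8), whose sum is dominated by $CtF^*$, gives $\mathbb EZ_t=0$.

Let $\omega^z$ be $\omega$ with the sign at $z$ reversed. This changes $W_t$ and $F$ only on $B(z,r)$. Subtracting the Stein identities for $V_\omega$ and $V_{\omega^z}$ gives
$$\int_{B(z,r)}\{F(x,\omega)-F(x,\omega^z)\}\,dx=0.$$
In computing $Z_t(\omega)-Z_t(\omega^z)$, we may therefore subtract the constant $(\alpha-\beta)g_t(z)$ from both weights. By (6), what remains is at most $C\,\mathrm{osc}_z(g)$ in absolute value on $B(z,r)$. Hence
$$\|Z_t(\omega)-Z_t(\omega^z)\|\le Cm_z\,\mathrm{osc}_z(g).$$
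The Efron–Stein inequality, which here follows from Parseval's identity for the Walsh expansion, yields
$$\mathbb E\|Z_t\|^2\le\frac14\sum_z\mathbb E\|Z_t(\omega)-Z_t(\omega^z)\|^2\le C\sum_zm_z^2\,\mathrm{osc}_z(g)^2.$$
By Fatou's lemma, $\liminf_t\|Z_t\|<\infty$ almost surely, with $t$ running over the integers. Meanwhile $M_t=\int w_qg_te^{-V_\nu}\,dx\to\infty$. By (7), Lemma B.2 applies to a subsequence of $W_te^{-V_\omega}/M_t$. ∎

### D.2 The lower bounds

In each case we exhibit a function $g$ satisfying (14). Recall that $F^*$ is a maximum over the finite set $\Omega_0$, so it inherits any growth or integrability bound that holds for each target separately. For large $R_0$, each $\log g$ below is $\delta$-Lipschitz.

**Part (a), when $\nu\le q+d/2$.** Define
$$\mu(x)=\sum_zm_ze^{-\delta|x-z|/2},\qquad g=\frac{R^{d/2}}{1+R^d\mu}.$$
The function $\mu$ is integrable and $\mu(z)\ge m_z$, so $m_zg(z)^2\le1$. Since $\mathrm{osc}_z(g)\le Cg(z)$, the sum in (14) is at most $C\sum_zm_z$.

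On the shell $2^k\le|x|\le2^{k+1}$, the average of $R^d\mu$ is bounded uniformly in $k\ge0$. By Jensen's inequality, the average of $g$ there is at least $c\,2^{kd/2}$. Each shell thus contributes at least $c\,2^{k(q-\nu+d/2)}\ge c$ to the integral in (14), which diverges.

**Part (a), when $\nu\le q+3/2$.** For $y\ge0$, define
$$\mu(y)=\sum_zm_ze^{-\delta|y-|z||/2},\qquad\gamma(y)=\frac{(R_0+y)^{1/2}}{1+(R_0+y)\mu(y)},$$
and let $g(x)=\gamma(0)/\delta+\int_0^{|x|}\gamma(y)\,dy$. Since $|\gamma'|\le\delta\gamma$, we have $\gamma(|x|)\le\delta g(x)$, which is the required Lipschitz bound.

As before, $m_z\gamma(|z|)^2\le1$. Also $\mathrm{osc}_z(g)\le C\gamma(|z|)$, so the sum in (14) is finite. Because $\mu$ is integrable, Jensen's inequality on $[|x|/2,|x|]$ gives $g(x)\ge c|x|^{3/2}$ for $|x|\ge1$. The integral in (14) therefore diverges.

**Part (b), when $\nu\le2q+d+2$.** Finite variance gives $\int(F^*)^2e^{V_\nu}\,dx<\infty$. By the Cauchy–Schwarz inequality, $\sum_zm_z^2R(z)^{\nu+d}<\infty$. Take $g=R^{\nu-q}$. Then
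$$\mathrm{osc}_z(g)^2\le CR(z)^{2(\nu-q-1)}\le CR(z)^{\nu+d},$$
and the integral in (14) is comparable to $\int R^{-d}=\infty$.

**Part (c), when $q'\le q+1+d/2$.** Lemma 2.1 gives $m_z\le CR(z)^{q'-\nu-d}$. Take $g=R^{\nu-q}/\log R$. Then
$$m_z\,\mathrm{osc}_z(g)\le C\,\frac{R(z)^{-d/2}}{\log R(z)},$$
which is square summable. The integral in (14) is comparable to $\int R^{-d}/\log R=\infty$. ∎

### D.3 The constructions

Let $V=V_\nu+U\in\mathcal V_\nu$, so that $\nabla V$ is bounded and $e^V$ is comparable to $w_{\nu+d}$. For a small $\theta>0$, put $\kappa=\nu-q-\theta>0$. Suppose that a smooth field $u$ satisfies
$$\nabla\cdot u\ge c\,w_{-\kappa-d}\quad\text{outside a ball}. \tag{15}$$
Then $h=e^Vu/a$ satisfies $\mathcal T_V(ah)=e^V\nabla\cdot u\ge c\,w_{q+\theta}$ there. By Lemma 2.2, it suffices to choose $u$ and $a$ so that $h\in\mathcal H$ and the right side of (4) is $P_V$-integrable.

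**Parts (b) and (c).** Let $q+1+d/2<q'<\nu$, and take $a=w_{q'}$ and $u=-x\,w_{-\kappa-d}$. Then
$$\nabla\cdot u=w_{-\kappa-d}\Big\{(\kappa+d)\frac{|x|^2}{1+|x|^2}-d\Big\},$$
which gives (15). The field $h$ and all its derivatives are $O(w_{q+\theta+1-q'})$, so $h\in\mathcal H$ for small $\theta$. By (4), $\|\xi_V\|\le Cw_{q'}$. This proves (c). If $\nu>2q+d+2$, we may choose $q'<\nu/2$, which gives finite variance and proves (b).

**Part (a).** Choose $\theta$ so that $\kappa>\max(d,3)/2$. We build a flow on $\mathbb Z^d$ using the dyadic trees familiar from branched transport (Xia, 2003).

For each $k\ge0$, let $\Lambda_k=\{-2^k,\dots,2^k-1\}^d$. Send mass $2^{-k\kappa}$ from the origin to the lower corner of $\Lambda_k$. Then, recursively, divide the mass at the lower corner of each dyadic cube equally among the lower corners of its $2^d$ children. Use shortest lattice paths throughout, and stop at single sites.

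Generation $i\in\{0,\dots,k+1\}$ consists of $2^{id}$ paths. Each has length at most $d\,2^{k+1-i}$ and carries mass $2^{-k\kappa-id}$. Let $f_e\ge0$ be the total load on the oriented edge $e$, summed over all $k$. By subadditivity of $y\mapsto y^{2/3}$,
$$\sum_ef_e^{2/3}\le C\sum_{k\ge0}2^{-2k\kappa/3}\sum_{i=0}^{k+1}2^{k-i+id/3}\le C\sum_{k\ge0}(k+2)\,2^{-k\{2\kappa-\max(d,3)\}/3}<\infty. \tag{16}$$
The mass delivered to a site $z$ is
$$\mu_z=\sum_{k:\,z\in\Lambda_k}2^{-k\kappa-(k+1)d}\ge c\,w_{-\kappa-d}(z).$$

We now turn the flow into a vector field. For an edge $e$ from $z_e$ to $z_e'$, let
$$u_e(x)=(z_e-z_e')\int_0^1\phi\big(x-z_e-y(z_e'-z_e)\big)\,dy,$$
so that $\nabla\cdot u_e=\phi_{z_e'}-\phi_{z_e}$. The locally finite sum $u=\sum_ef_eu_e$ has divergence $\sum_z\mu_z\phi_z$ outside the support of $\phi_0$. It therefore satisfies (15).

Finally, define the tilt, which does not depend on $U$, by
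$$b(x)=\sum_ef_e^{2/3}e^{-w_1(x-z_e)},\qquad a=b\,e^{V_\nu}.$$
By (16), $b$ is smooth, positive and integrable, and each of its derivatives is $O(b)$. The right side of (4) is thus $O(b\,e^{V_\nu})$, which is $P_V$-integrable.

On the support of $u_e$, we have $b\ge cf_e^{2/3}$. Hence $h=e^Uu/b$ and each of its derivatives are bounded at $x$ by
$$C\sum_{e:\ x\in\operatorname{supp}u_e}f_e^{1/3}.$$
These supports have bounded size and bounded overlap, so $\|h\|_{\mathcal H}^2\le C\sum_ef_e^{2/3}<\infty$. Lemma 2.2 completes the proof. ∎
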